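\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hf}{\widehat{f}}

\title[A short proof for the Longstaff--Schwartz algorithm]{A short convergence proof for the Longstaff--Schwartz algorithm in non-Markovian optimal stopping problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
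We give a short proof of the convergence theorem of Bezerra, Ohashi, Russo and de Souza for the Longstaff--Schwartz algorithm on a discrete skeleton of Brownian motion. The discretized rewards are square integrable, and the approximation architectures are uniformly bounded, have finite Vapnik--Chervonenkis dimension and approximate the continuation values. We write the squared loss as an integral of losses of stopping decisions. Such decisions can be counted on a sample, so no covering numbers or truncation are needed, and the only result quoted from learning theory is Sauer's lemma. The printed theorem needs two corrections, which we explain: its density hypothesis contradicts its boundedness hypothesis, and the continuous-time value is attained as an iterated limit. For bounded rewards, the same lemmas also give a sample error of order $\sqrt{\log N/N}$.
\end{abstract}

\maketitle

\section{Introduction}

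Let $B$ be a $d$-dimensional Brownian motion with augmented filtration $\mathbb{F}=(\mathcal{F}_t)_{t\ge0}$, and let $Z$ be a continuous adapted reward process. The optimal stopping problem with horizon $T>0$ asks for the value
\[
S(0)=\sup_{\tau\in\mathcal{T}_0(\mathbb{F})}\E[Z(\tau)],
\]
where $\mathcal{T}_0(\mathbb{F})$ consists of the stopping times bounded by $T$. The reward may depend on the entire past of $B$. Le\~ao, Ohashi and Russo \cite{LOR} approximate $S(0)$ by the values $V^k_0$ of discrete problems, obtained by observing $B$ each time a coordinate moves by $\epsilon_k$. Bezerra, Ohashi, Russo and de Souza \cite{BORS} estimate $V^k_0$ by regression on $N$ simulated paths. Their main result, \cite[Theorem 4.1]{BORS}, concerns the almost sure convergence of this estimate $\hV^k_0$.

Regression methods for optimal stopping go back to Carriere \cite{Car}, Tsitsiklis and Van Roy \cite{TVR}, and Longstaff and Schwartz \cite{LS}. The difficulty in analysing them is that one sample serves all dates. In the Longstaff--Schwartz algorithm, the responses at one date then depend discontinuously on estimates computed from the same paths. Cl\'ement, Lamberton and Protter \cite{CLP} treat a fixed finite basis, assuming that ties between reward and continuation value have probability zero. Egloff \cite{Eg} removes this assumption for bounded, closed, convex architectures of finite Vapnik--Chervonenkis (VC) dimension. He proves that the cash flows again form a VC class, derives covering number bounds, applies deviation inequalities for empirical processes, and truncates unbounded rewards. Zanger \cite{Z09,Z13,Z20} dispenses with convexity and closedness. The proof in \cite{BORS} imports a concentration estimate and an error propagation inequality from \cite{Z13,Z09}, and the passage to continuous time from \cite{LOR}.

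The proof given here rests on an elementary identity. For $y\in\mathbb{R}$ and $v,w\in[-\beta,\beta]$,
\begin{equation}\label{identity}
(y-v)^2-(y-w)^2=2\int_{-\beta}^{\beta}(u-y)\big(\one_{\{v>u\}}-\one_{\{w>u\}}\big)\,du,
\end{equation}
since both sides equal $2\int_w^v(u-y)\,du$. The comparison $v>u$ is a stopping decision with a constant reward $u$. Thus, for fixed $u$, the regression at one date is simply one more decision, of the same kind as the later decisions which produce the cash flow. On a finite sample there are only polynomially many patterns of decisions, and a sum over these patterns replaces the empirical process theory. We do not need the VC dimension of the cash flows, covering numbers, projections onto the architectures, truncation or a Markovian embedding.

Theorem \ref{main} assumes square integrable discretized rewards and the dimension and boundedness hypotheses of \cite{BORS}; the two bounds may even grow slowly with $N$. Its statement differs from the printed one in two ways. First, a uniformly bounded class cannot be dense in $L^2$. We assume instead that the architectures approximate the continuation values, which is weaker than density and necessary for the conclusion. Second, $S(0)$ is reached by letting $N\to\infty$ and then $k\to\infty$, and in general it is not reached for any fixed $k$. See Remarks \ref{remdense} and \ref{remlimit}.

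The ingredients have earlier sources. Identity \eqref{identity} is the mixture representation of squared error of Ehm, Gneiting, Jordan and Kr\"uger \cite{EGJK}; for binary outcomes see Schervish \cite{Sch}. Lemma \ref{stability} is the Lipschitz property used by Egloff \cite{Eg}, and a similar comparison appears in \cite{CLP}. Lemma \ref{swap} is the symmetrization of Vapnik and Chervonenkis \cite{VC} with a quadratic correction, as in Catoni \cite{Cat} and Liang, Rakhlin and Sridharan \cite{LRS}. Portier \cite{Por} has a related argument which counts subgraphs of real-valued functions. The Appendix adapts an approximation of stopping times found in Lamberton and Pag\`es \cite{LP} and Coquet and Toldo \cite[Theorem 5]{CT}. Our contribution is the use of \eqref{identity} to handle the regression and the reused sample by a single count.

Section \ref{secprelim} fixes the notation, and Section \ref{secdp} describes the discrete problem and the algorithm. Section \ref{secmc} contains the convergence theorem, followed by an error estimate for bounded rewards. The Appendix proves that $V^k_0\to S(0)$.

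\section{Preliminaries}\label{secprelim}

Fix positive numbers $\epsilon_k\to0$. For $1\le i\le d$, put $T^{k,i}_0=0$ and
\[
T^{k,i}_n=\inf\big\{t>T^{k,i}_{n-1}:|B^i(t)-B^i(T^{k,i}_{n-1})|=\epsilon_k\big\},\qquad n\ge1.
\]
Let $A^k=(A^{k,1},\dots,A^{k,d})$ be the step process with $A^{k,i}(t)=B^i(T^{k,i}_n)$ for $T^{k,i}_n\le t<T^{k,i}_{n+1}$. Then $|A^{k,i}-B^i|\le\epsilon_k$ at all times. Set $T^k_0=0$, and let $T^k_1<T^k_2<\cdots$ be the jump times of $A^k$. The path of $A^k$ up to $T^k_n$ is encoded by
\[
\cA^k_n=\big(T^k_r-T^k_{r-1},\ \epsilon_k^{-1}\Delta A^k(T^k_r)\big)_{1\le r\le n}\in\mathbb{S}^n,
\]
where $\mathbb{S}$ is the product of $(0,\infty)$ with the set of the $2d$ signed coordinate vectors. The number of periods is $e(k,T)=d\lceil T\epsilon_k^{-2}\rceil$.

The partitions $(T^k_n)_n$ become fine: for every $\delta>0$, almost surely,
\begin{equation}\label{mesh}
\text{for all large $k$, each interval $[t,t+\delta]$ with $0\le t\le T$ contains some $T^k_n$.}
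\end{equation}
Indeed, $B^1$ oscillates by at most $2\epsilon_k$ on an interval containing no $T^k_n$, whereas its oscillation on $[t,t+\delta]$ is a positive continuous function of $t\in[0,T]$.

The following assumption is in force throughout.

\medskip
\noindent\textbf{(A)} The reward $Z$ is continuous and adapted, and $\E\sup_{t\le T}|Z(t)|<\infty$. The c\`adl\`ag processes $Z^k$ satisfy $\E\sup_{t\le T}|Z^k(t)-Z(t)|\to0$. For $0\le n\le e(k,T)$, the variable $Z^k(T^k_n\wedge T)$ is square integrable and equals $\mathbb{Z}^k_n(\cA^k_n)$ for a Borel function $\mathbb{Z}^k_n$.
\medskip

This follows from the standing assumptions of \cite{BORS}, where $(Z^k)$ is an \emph{imbedded discrete structure} for $Z$ with square integrable payoffs $\mathbb{Z}^k_n$.

\section{Dynamic programming and stopping rules}\label{secdp}

Fix $k$ and put $m=e(k,T)$ and $Z_j=\mathbb{Z}^k_j$. Let $P$ be the law of $\cA^k_m$ on $\cX=\mathbb{S}^m$. We write $Pf=\int f\,dP$, and $\|\cdot\|$ is the norm of $L^2(P)$. A function on $\mathbb{S}^j$ is regarded as a function on $\cX$ of the first $j$ steps, and $E_j$ is the conditional expectation under $P$ given those steps. Functions on $\mathbb{S}^0$ are constants.

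The continuation values and the discrete value are
\[
U_{m-1}=E_{m-1}Z_m,\qquad U_{j-1}=E_{j-1}(Z_j\vee U_j)\quad(1\le j<m),\qquad V^k_0=Z_0\vee U_0.
\]
By the classical backward induction for finite-horizon stopping,
\begin{equation}\label{snell}
V^k_0=\sup_\theta\E\big[Z^k(T^k_\theta\wedge T)\big],
\end{equation}
where $\theta\le m$ runs over the stopping times of the filtration $(\sigma(\cA^k_n))_{n\ge0}$.

\begin{proposition}\label{discrete}
Under \textup{(A)}, $V^k_0\to S(0)$ as $k\to\infty$.
\end{proposition}

This is part of \cite[Theorem 3.2]{LOR}. A direct proof is given in the Appendix.

A \emph{rule} is a list $h=(h_0,\dots,h_{m-1})$ of bounded Borel functions $h_j$ on $\mathbb{S}^j$. Its cash flows and its continuation values are
\[
Y^h_m=Z_m,\qquad Y^h_j=Z_j\one_{\{h_j\le Z_j\}}+Y^h_{j+1}\one_{\{h_j>Z_j\}},\qquad C^h_j=E_jY^h_{j+1}.
\]
Note that $Y^h_{j+1}$ involves only the $h_l$ with $l>j$, and that $|Y^h_{j+1}|\le M:=\max_{1\le l\le m}|Z_l|\in L^2(P)$.

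\begin{lemma}\label{stability}
For every rule $h$ and $0\le j<m$, we have $\|C^h_j-U_j\|\le\sum_{j<l<m}\|h_l-U_l\|$.
\end{lemma}

\begin{proof}
We have $C^h_{m-1}=U_{m-1}$. For $1\le j<m$,
\[
E_jY^h_j-Z_j\vee U_j=(C^h_j-U_j)\one_{\{h_j>Z_j\}}+(Z_j-U_j)\big(\one_{\{h_j\le Z_j\}}-\one_{\{U_j\le Z_j\}}\big).
\]
The last term vanishes unless $Z_j$ lies between $h_j$ and $U_j$, so its modulus is at most $|h_j-U_j|$. Applying the contraction $E_{j-1}$ gives $\|C^h_{j-1}-U_{j-1}\|\le\|C^h_j-U_j\|+\|h_j-U_j\|$.
\end{proof}

\subsection{The Longstaff--Schwartz algorithm}
Let $X_1,X_2,\dots$ be independent paths with law $P$, and put $P_Nf=N^{-1}\sum_{i=1}^Nf(X_i)$. For $N\ge2$ and $0\le j<m$, choose a nonempty set $\cH_{N,j}$ of bounded Borel functions on $\mathbb{S}^j$, called an \emph{architecture}. The algorithm builds a rule $\hU$ backwards, for $j=m-1,\dots,0$, and returns $\hV^k_0$:
\begin{equation}\label{algo}
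\hU_j\in\operatorname*{arg\,min}_{g\in\cH_{N,j}}P_N\big(Y^{\hU}_{j+1}-g\big)^2,\qquad \hV^k_0=Z_0\vee\hU_0.
\end{equation}
As in \cite{BORS}, the minimizers are assumed to exist. They are understood to be jointly measurable in the sample $(X_1,\dots,X_N)$ and in their argument. We write $\hC_j=C^{\hU}_j$. The operations $P$, $E_j$ and $\|\cdot\|$ act on the argument with the sample held fixed, while $\E$ averages over the sample.

\section{Convergence and error estimates for the Monte Carlo method}\label{secmc}

\subsection{Two facts from learning theory}
The VC dimension $\mathrm{vc}(\cH)$ of a class of real functions is the largest $n$ for which there are points $x_1,\dots,x_n$ and reals $r_1,\dots,r_n$ such that the vector
\begin{equation}\label{pattern}
\big(\one_{\{g(x_i)>r_i\}}\big)_{1\le i\le n},\qquad g\in\cH,
\end{equation}
takes all $2^n$ values. Using $\ge$ in place of $>$, as in \cite{BORS}, gives the same number, since the $r_i$ can be shifted slightly. Sauer's lemma \cite{Sau} states that if $\mathrm{vc}(\cH)\le\nu$, then for any $n$ points and any $n$ reals the vector \eqref{pattern} takes at most $\sum_{i\le\nu}\binom{n}{i}\le(n+1)^\nu$ values.

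The second fact converts such a count into a deviation bound.

\begin{lemma}\label{swap}
Let $\mathcal{C}$ be a family of square integrable functions on $\cX$ with at most $\Pi$ distinct restrictions to any $2N$ points. Let $\hf\in\mathcal{C}$ be chosen measurably from $X_1,\dots,X_N$. Then, for every $\lambda>0$,
\[
\E\exp\big\{\lambda N(P-P_N)\hf-\lambda^2N(P+P_N)\hf^{\,2}\big\}\le\Pi.
\]
\end{lemma}

\begin{proof}
Let $X'_1,\dots,X'_N$ be an independent copy of the sample. Put
\[
D_i=\hf(X'_i)-\hf(X_i),\qquad G=\sum_{i=1}^N\big(\lambda D_i-\lambda^2D_i^2/2\big).
\]
Since $D_i^2/2\le\hf(X'_i)^2+\hf(X_i)^2$, the exponent in the statement is at most $\E[G\mid X_1,\dots,X_N]$. By Jensen's inequality, it suffices to show that $\E e^G\le\Pi$.

For $\sigma\in\{-1,1\}^N$, exchange $X_i$ and $X'_i$ whenever $\sigma_i=-1$. This does not change $\E e^G$. Fix the $2N$ points, and let $\mathcal{V}$ be the set of vectors $(f(X'_i)-f(X_i))_{i\le N}$ with $f\in\mathcal{C}$, so that $|\mathcal{V}|\le\Pi$. Whichever function is chosen after the exchange, $(D_i)$ becomes $(\sigma_iv_i)$ for some $v\in\mathcal{V}$. Hence the average of $e^G$ over $\sigma$ is at most
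\[
\sum_{v\in\mathcal{V}}\prod_{i=1}^N\cosh(\lambda v_i)\,e^{-\lambda^2v_i^2/2}\le\Pi.\qedhere
\]
\end{proof}

\subsection{Convergence}
We impose the following hypotheses, with integers $\nu_N\ge1$ and reals $\beta_N\ge1$.

\medskip
\noindent\textbf{(H1)} $\mathrm{vc}(\cH_{N,j})\le\nu_N$ for $0\le j<m$.

\smallskip
\noindent\textbf{(H2)} $|g|\le\beta_N$ for all $g\in\cH_{N,j}$ and $0\le j<m$.
\medskip

\noindent Since $\cH_{N,0}\subset\mathbb{R}$, (H1) is automatic for $j=0$. Put
\[
\kappa_N=\beta_N\Big(\frac{\nu_N\log N}{N}\Big)^{1/4},\qquad a_{N,j}=\inf_{g\in\cH_{N,j}}\|g-U_j\|,\qquad a_N=\max_{0\le j<m}a_{N,j}.
\]
In \cite{BORS} the bounds $\nu_N$ and $\beta_N$ do not depend on $N$, and then $\kappa_N\to0$. In this subsection, the constants in $O(\cdot)$ may depend on $k$ and on the sequence $(X_i)$, but not on $N$.

\begin{lemma}\label{onestep}
Assume \textup{(H1)} and \textup{(H2)}. Fix $0\le j<m$ and nonrandom functions $g_N\in\cH_{N,j}$. Almost surely,
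\[
\|\hU_j-\hC_j\|^2\le\|g_N-\hC_j\|^2+O(\kappa_N^2).
\]
\end{lemma}

\begin{proof}
Write $g,\beta,\nu$ for $g_N,\beta_N,\nu_N$. For $|u|\le\beta$ and $h\in\prod_l\cH_{N,l}$, let
\[
f^h_u=(u-Y^h_{j+1})\big(\one_{\{h_j>u\}}-\one_{\{g>u\}}\big),\qquad \hf_u=f^{\hU}_u.
\]
With $Y=Y^{\hU}_{j+1}$, identity \eqref{identity} reads
\[
(Y-\hU_j)^2-(Y-g)^2=2\int_{-\beta}^\beta\hf_u\,du.
\]
The $P_N$-mean of the left side is nonpositive by \eqref{algo}. Its $P$-mean is $\|\hU_j-\hC_j\|^2-\|g-\hC_j\|^2$, because $\hC_j=E_jY$. Therefore
\begin{equation}\label{excess}
\|\hU_j-\hC_j\|^2-\|g-\hC_j\|^2\le4\beta\Delta,\qquad\Delta:=\frac1{2\beta}\int_{-\beta}^\beta(P-P_N)\hf_u\,du.
\end{equation}

Fix $u$. The value $f^h_u(x)$ depends on $h$ only through the outcomes of the comparisons
\[
h_j(x)>u\qquad\text{and}\qquad h_l(x)>Z_l(x)\quad(j<l<m).
\]
By Sauer's lemma, applied once for each date, the family $(f^h_u)_h$ has at most $\Pi=(2N+1)^{m\nu}$ restrictions to any $2N$ points. Also $|f^h_u|\le\beta+M$. Apply Lemma \ref{swap} to $\hf_u$ and average over $u$. By convexity of the exponential,
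\[
\E\exp\big\{\lambda N\Delta-\lambda^2N(P+P_N)(\beta+M)^2\big\}\le\Pi.
\]
Take $\lambda=\beta^{-1}\sqrt{\nu\log N/N}$. By Markov's inequality, the exponent exceeds $\log(N^2\Pi)$ with probability at most $N^{-2}$. The Borel--Cantelli lemma shows that almost surely, for all large $N$,
\[
\Delta\le\frac{\log(N^2\Pi)}{\lambda N}+\lambda\beta^2(P+P_N)(1+M)^2.
\]
Here $\log(N^2\Pi)=O(\nu\log N)$, and $P_N(1+M)^2$ is bounded by the strong law of large numbers. So the right side is $O(\beta\sqrt{\nu\log N/N})$, and \eqref{excess} finishes the proof.
\end{proof}

\begin{theorem}\label{main}
Assume \textup{(A)} and fix $k\ge1$. Suppose that \textup{(H1)} and \textup{(H2)} hold, that $\kappa_N\to0$, and that $a_N\to0$. Then, almost surely as $N\to\infty$,
\begin{equation}\label{conv1}
\|\hU_j-U_j\|\to0\quad(0\le j<m)\qquad\text{and}\qquad\hV^k_0\to V^k_0.
\end{equation}
If these hypotheses hold for every sufficiently large $k$, then
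\begin{equation}\label{conv2}
\lim_{k\to\infty}\lim_{N\to\infty}\big|\hV^k_0-S(0)\big|=0\quad\text{almost surely.}
\end{equation}
\end{theorem}

\begin{proof}
Choose $g_N\in\cH_{N,j}$ with $\|g_N-U_j\|\le a_N+\kappa_N$. Lemma \ref{onestep} and then Lemma \ref{stability} give, almost surely,
\begin{align*}
\|\hU_j-U_j\|&\le\|g_N-\hC_j\|+\|\hC_j-U_j\|+O(\kappa_N)\\
&\le a_N+2\sum_{j<l<m}\|\hU_l-U_l\|+O(\kappa_N).
\end{align*}
By backward induction, $\|\hU_j-U_j\|\le3^{m-1-j}a_N+O(\kappa_N)\to0$. Since $|\hV^k_0-V^k_0|\le|\hU_0-U_0|$, this proves \eqref{conv1}. The inner limit in \eqref{conv2} is therefore $|V^k_0-S(0)|$, which tends to zero by Proposition \ref{discrete}.
\end{proof}

\begin{remark}\label{remdense}
Theorem 4.1 of \cite{BORS} assumes (H1) and (H2) with constant bounds, and asks that $\cH_{N,j}$ be dense in $L^2$ for $1\le j<m$. Its proof takes for $\cH_{N,0}$ an interval containing $U_0$. These conditions give $a_N=0$ and $\kappa_N\to0$, so they imply ours. However, they are contradictory when $m\ge2$, because the constant $\beta_N+1$ is at distance at least $1$ from $\cH_{N,j}$. Our condition $a_N\to0$ cannot be weakened, since $a_{N,j}\le\|\hU_j-U_j\|$. Theorem \ref{main} thus covers both natural repairs of the printed hypothesis: architectures with fixed bounds which approximate the $U_j$, and increasing architectures with dense union which grow slowly enough that $\kappa_N\to0$.
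\end{remark}

\begin{remark}\label{remlimit}
The last assertion of the printed theorem is that $\lim_N|\hV^k_0-S(0)|=0$ for every sufficiently large $k$. This is false once the hypotheses are made consistent. Take $Z(t)=t$, and $Z^k(t)=T^k_n$ for $T^k_n\le t<T^k_{n+1}$. By \eqref{mesh} and bounded convergence, this is an imbedded discrete structure satisfying (A). For every $k$,
\[
V^k_0\le T\,\PP(T^k_1\le T)<T=S(0),
\]
and $\hV^k_0\to V^k_0$ for any architectures allowed in Theorem \ref{main}, for instance $\cH_{N,j}=\{U_j\}$. The iterated limit \eqref{conv2} is what the argument in \cite{BORS} addresses.
\end{remark}

\subsection{Error estimates}
This subsection is not needed for Theorem \ref{main}. It shows that Lemmas \ref{stability} and \ref{swap} also give the rate of \cite[Proposition 4.1]{BORS}, with $5^{m-j}$ in place of $6^{m-j}$. Instead of integrating over levels we round to a grid of levels, a standard device (see Anthony and Bartlett \cite{AB}).

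\begin{proposition}\label{rate}
Fix $k$ and $N\ge2$. Assume \textup{(H1)}, \textup{(H2)} and $M\le L$ for a constant $L$. There is a universal constant $c$ such that, for $0\le j<m$,
\[
\E\|\hU_j-U_j\|\le5^{m-j}\Big(\max_{j\le l<m}a_{N,l}+c\,(\beta_N+L)\sqrt{\frac{(m-j)\,\nu_N\log N}{N}}\,\Big).
\]
The right side for $j=0$ also bounds $\E|\hV^k_0-V^k_0|$.
\end{proposition}

\begin{proof}
Put $K=\beta_N+L$ and $\delta=K/N$, and fix $g\in\cH_{N,j}$. Let
\[
\xi=Y^{\hU}_{j+1}-g,\qquad\phi=\hU_j-g,\qquad\psi=\delta\lceil\phi/\delta\rceil.
\]
Then $|\xi|\le K$ and $|\phi|,|\psi|\le2K$. By \eqref{algo}, $P_N(\phi^2-2\phi\xi)\le0$, and hence $P_N(\psi^2-2\psi\xi)\le6K\delta$.

Let $\hf=\frac34\psi^2-2\psi\xi$, so that $|\hf|\le4K|\psi|$. The value $\psi(x)$ is determined by the $4N$ comparisons $\hU_j(x)>g(x)+i\delta$ with $-2N\le i<2N$. By Sauer's lemma, Lemma \ref{swap} applies with
\[
\Pi=(8N^2+1)^{\nu_N}(2N+1)^{(m-1-j)\nu_N}.
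\]
Take $\lambda=1/(64K^2)$, so that $\lambda\hf^{\,2}\le\psi^2/4$. Then $\E e^{\lambda NR}\le\Pi$, where
\[
R:=(P-P_N)\hf-\tfrac14(P+P_N)\psi^2=P\big(\tfrac12\psi^2-2\psi\xi\big)-P_N(\psi^2-2\psi\xi).
\]
Jensen's inequality gives $\E R^+\le64K^2\log(1+\Pi)/N$.

Since $P(\psi\xi)=P(\psi(\hC_j-g))\le\|\psi\|\,\|\hC_j-g\|$, we have
\[
\tfrac12\|\psi\|^2-2\|\psi\|\,\|\hC_j-g\|\le R^++6K\delta,
\]
and so $\|\psi\|\le4\|\hC_j-g\|+(2R^++12K\delta)^{1/2}$. Now use $\|\hU_j-U_j\|\le\|g-U_j\|+\|\psi\|+\delta$ and Lemma \ref{stability}. Taking expectations and then the infimum over $g$, we obtain
\[
\E\|\hU_j-U_j\|\le5a_{N,j}+4\sum_{j<l<m}\E\|\hU_l-U_l\|+cK\sqrt{\frac{(m-j)\,\nu_N\log N}{N}}.
\]
Backward induction completes the proof.
\end{proof}

\section{Final Remarks}

Section \ref{secmc} uses the Brownian skeleton only for the limit \eqref{conv2}. The other conclusions hold for any finite-horizon stopping problem with square integrable rewards (bounded rewards in Proposition \ref{rate}), whether or not ties occur. In particular, the transition kernel computed in \cite{BORS} plays no role.

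Some refinements in the literature go beyond the theorem considered here, and we do not recover them. Zanger \cite{Z20} allows architectures without a uniform bound. For convex architectures and a truncated algorithm, Egloff \cite[Theorem 5.1]{Eg} allows faster growth of $\beta_N$ than our condition $\kappa_N\to0$. We also give no rate in $k$.

\section{Appendix}

We prove Proposition \ref{discrete}. Let
\[
\widetilde V^k=\sup_\theta\E[Z(T^k_\theta\wedge T)],
\]
with $\theta$ as in \eqref{snell}. By (A), $V^k_0-\widetilde V^k\to0$. Since $\sigma(\cA^k_n)\subset\mathcal{F}_{T^k_n}$, each $T^k_\theta\wedge T$ belongs to $\mathcal{T}_0(\mathbb{F})$, so $\widetilde V^k\le S(0)$.

Every element of $\mathcal{T}_0(\mathbb{F})$ is a limit of elements with finitely many values. By continuity of $Z$ and dominated convergence, it remains to show the following. If $\tau\in\mathcal{T}_0(\mathbb{F})$ takes finitely many values $t_1,\dots,t_r$, then $T^k_{\theta_k}\wedge T\to\tau$ in probability for some $\theta_k$ as in \eqref{snell}.

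The indicator of $\{\tau=t_i\}$ is an $L^1$ limit of bounded Lipschitz functions of finitely many values of $B$ on $[0,t_i]$. Replacing $B$ by $A^k$ changes each such function by $O(\epsilon_k)$. Hence there are variables $\zeta^k_i$, measurable with respect to $A^k|_{[0,t_i]}$, which converge in $L^1$ to this indicator. The events $G^k_i=\{\zeta^k_i>1/2\}$ then satisfy $\PP(G^k_i\,\triangle\,\{\tau=t_i\})\to0$. Define
\[
\theta_k=e(k,T)\wedge\min\big\{n:\ G^k_i\cap\{T^k_n\ge t_i\}\text{ occurs for some }i\big\},\qquad\min\emptyset=\infty.
\]
This is a stopping time for $(\sigma(\cA^k_n))_n$, because $\cA^k_n$ determines $T^k_n$ and the path of $A^k$ up to $T^k_n$. With probability tending to one,
\[
T^k_{\theta_k}=T^k_{e(k,T)}\wedge\min\{T^k_n:T^k_n\ge\tau\}.
\]
The last minimum tends to $\tau$ almost surely, by \eqref{mesh}.

Finally, put $n_k=\lceil T\epsilon_k^{-2}\rceil$. Some coordinate makes at least $n_k$ of the first $dn_k$ jumps, so $T^k_{e(k,T)}\ge\min_iT^{k,i}_{n_k}$. By Brownian scaling and the strong Markov property, $T^{k,i}_{n_k}$ is distributed as $\epsilon_k^2$ times a sum of $n_k$ independent copies of the exit time from $(-1,1)$, which has mean $1$. The weak law of large numbers gives $T^{k,i}_{n_k}\to T$ in probability. Thus $T^k_{e(k,T)}\wedge T\to T$, and so $T^k_{\theta_k}\wedge T\to\tau$, in probability. \qed

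\end{document}
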